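# The critical tolerance of asymptotically exact data augmentation: generalized lasso and total variation posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically exact data augmentation (AXDA) simplifies a posterior by convolving each of its $n$ non-smooth factors with a Gaussian kernel of width $\rho$. Existing bounds on the resulting bias are of order $n\rho$. This paper determines how large $\rho$ may be for the generalized lasso and for isotropic total variation. We assume a convex negative log-likelihood with bounded Hessian, a fixed penalty weight, and an analysis operator whose blocks have summable correlations and are pairwise non-degenerate. Neither independence nor strong convexity is needed. For every such posterior and all small $\rho$, we compute the Kullback–Leibler bias up to a non-asymptotic remainder. Suppose further that the dimension and the misfit at the origin are $O(n)$, that $n\to\infty$ and that $\rho\to0$. The total variation bias then vanishes if and only if $\rho=o(n^{-1/3})$ for the generalized lasso, and if and only if $\rho=o((n\log n)^{-1/4})$ for isotropic total variation. At these scales we obtain the limiting bias and the extreme coverages of credibility regions.

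## 1 Introduction

Auxiliary variables have long been used to reduce a difficult simulation problem to a sequence of easy ones (Tanner and Wong, 1987). An exact augmentation with convenient conditionals is not always available. For this reason, Vono et al. (2019) and Rendell et al. (2021) attached to each difficult factor of the target a noisy copy of its argument. The noise level $\rho$, called the tolerance, controls both the bias of the model and the speed of the Gibbs sampler.

Vono et al. (2021) developed this construction under the name AXDA and bounded its bias. Their two non-smooth applications are the generalized lasso and image inpainting with a total variation prior. With $n$ Lipschitz factors, their argument guarantees a small bias only when $\rho$ is small compared with $1/n$. In imaging, $n$ is the number of pixels, so this is much smaller than the tolerances used in practice.

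This paper shows how far that requirement can be relaxed. For smooth log-concave likelihoods and weakly overlapping blocks, under the assumptions of Section 4.1, the critical tolerance is $n^{-1/3}$ in the first application and $(n\log n)^{-1/4}$ in the second. The lower bounds hold for every posterior satisfying the assumptions. To leading order, the data and the operators enter the bias through a single number, the sum of the marginal posterior densities at the kinks of the penalty.

Section 2 describes the model and Section 3 reviews earlier bounds. Section 4 states the results, and Section 5 checks their assumptions in the two applications. The proofs are in the supplementary material that follows the conclusion.

## 2 AXDA for non-smooth posteriors

This section introduces the target and its approximation. A distribution and its density share the same symbol. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\mu-\nu\|_{\rm TV}=\frac12\int|\mu-\nu|$.

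### 2.1 Motivations

We consider posteriors on $\mathbb R^d$ of the form
$$
\pi(\theta)\propto\exp\Big(-h(\theta)-\sum_{i=1}^n g_i(A_i\theta)\Big),\qquad A_i\in\mathbb R^{k\times d}, \tag{1}
$$
where $h$ is a negative log-likelihood and the block size $k$ is fixed. The main case is $g_i=\tau|\cdot|$. With $k=1$ it gives the generalized lasso. With $k=2$, and $A_i\theta$ the discrete gradient of an image at pixel $i$, it gives isotropic total variation. Sampling is difficult because the non-smooth terms couple the coordinates of $\theta$.

### 2.2 Model

Let $\gamma_s$ be the density of $\mathcal N(0,sI_k)$. Gaussian AXDA applied to the penalty uses
$$
\pi_\rho(\theta,z_{1:n})\propto e^{-h(\theta)}\prod_{i=1}^n e^{-g_i(z_i)}\gamma_{\rho^2}(z_i-A_i\theta). \tag{2}
$$
The $z_i$ are independent given $\theta$. If $h$ is quadratic, $\theta$ is Gaussian given $z_{1:n}$. The marginal of interest is
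$$
\pi_\rho(\theta)\propto\exp\Big(-h(\theta)-\sum_{i=1}^n g_{i,\rho^2}(A_i\theta)\Big),\qquad g_{i,s}=-\log(e^{-g_i}*\gamma_s). \tag{3}
$$

## 3 Existing bounds revisited

This section recalls the closest earlier results and explains what they leave open.

### 3.1 Gaussian splitting

Theorem 1 and Corollary 3 of Vono et al. (2021) bound the bias through the uniform error on each potential. For the $\ell_1$ norm, these authors point out that the bound is of order $d\rho$. Vono et al. (2022) allow linear operators inside the factors, and obtain a bound of order $n\rho$ for $n$ Lipschitz factors of fixed dimension. They also prove bounds quadratic in $\rho$ for smooth, strongly convex factors. Plassier et al. (2021) give Wasserstein bounds in that smooth setting, which excludes $\tau|\cdot|$. Pereyra et al. (2023) treat $\rho$ as a model parameter and estimate it from the data.

### 3.2 Other smoothings and product targets

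For the Moreau–Yosida envelope with parameter $\lambda$ of an $L$-Lipschitz penalty, a uniform comparison of potentials gives a bias of order $\lambda L^2$ (Durmus et al., 2018; Xin and Zhang, 2026). For the $\ell_1$ norm this is again linear in the dimension.

The exponent $1/3$ has a precedent in optimal scaling. Crucinio et al. (2023) show that the proposal variance of Moreau–Yosida Metropolis-adjusted Langevin algorithms must scale as $d^{-2/3}$ on a product of Laplace densities.

For such a product, the bias of AXDA is also easy to predict. Up to a constant, smoothing adds to $|x|$ a bump of height and width about $\rho$. Each bump has variance of order $\rho^3$, and independence adds these variances. We prove that this addition remains correct to leading order for the dependent posteriors (1), without any assumption on their mixing. To our knowledge, neither the resulting upper bounds nor the lower bounds were known for these posteriors.

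## 4 Theoretical guarantees

We first give an upper bound for general convex Lipschitz penalties. We then compute the bias for the two norms and derive its consequences.

### 4.1 Assumptions

Each statement specifies which of the following assumptions it uses.

- $(A_1)$ The function $h$ is $C^2$ with $0\preceq\nabla^2h\preceq MI_d$, and (1) is integrable.
- $(A_2)$ For every $i$, $\sum_j\|A_iA_j^T\|\le\Lambda$. Moreover, $AA^T\succeq\Lambda^{-1}I$ whenever $A$ is a block $A_i$ or the matrix $A_{ij}\in\mathbb R^{2k\times d}$ obtained by stacking two blocks with $i\ne j$.
- $(A_3)$ Every $g_i$ is convex and $\tau$-Lipschitz.
- $(A_4)$ We have $k\in\{1,2\}$ and $g_i=\tau|\cdot|$ for every $i$, with $\tau>0$.
- $(A_5)$ We have $d+h(0)-\inf h\le\Gamma n$.

Under $(A_1)$, the Hessian of $h$ may be dense and singular. Assumption $(A_2)$ prevents many factors from describing the same kink. Assumption $(A_5)$ serves only to show that the posterior puts mass near the kinks.

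Throughout, $c$, $C$ and $\rho_0\le1/e$ are positive constants that depend only on $(k,M,\Lambda,\tau)$, and also on $\Gamma$ when $(A_5)$ is assumed. The same applies to constants implied by $O(\cdot)$ and $\asymp$. In particular, they do not depend on $n$ or $d$.

### 4.2 A non-asymptotic bound for convex Lipschitz penalties

**Theorem 1.** *Assume $(A_1)$–$(A_3)$. For every $0<\rho\le1$,*
$$
\|\pi_\rho-\pi\|_{\rm TV}\le C\sqrt n\,\rho^{3/2}.
$$

Thus $\rho=o(n^{-1/3})$ suffices for all such penalties on blocks of fixed size. Corollary 1 shows that this condition cannot be weakened.

### 4.3 The bias for the two norms

Let $p_i$ be the continuous density of $A_i\theta$ under $\pi$, which exists by Lemma 1. Define
$$
N=\sum_{i=1}^np_i(0),\qquad \sigma_\rho^2=c_k\,\tau^2N\,\omega(\rho)^2, \tag{4}
$$
with $\omega$ and $c_k$ as follows.

| Penalty | $\omega(\rho)$ | $c_k$ | Critical scale $\rho_n^\star$ |
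|---|---|---|---|
| Generalized lasso, $k=1$ | $\rho^{3/2}$ | $\dfrac{8(\sqrt2-1)}{3\sqrt{2\pi}}\approx0.441$ | $n^{-1/3}$ |
| Isotropic total variation, $k=2$ | $\rho^2\sqrt{\log(1/\rho)}$ | $\pi/2\approx1.571$ | $(n\log n)^{-1/4}$ |

For $\beta\in[0,1]$, put $\mathcal D(\beta)=-\log\int\pi^{1-\beta}\pi_\rho^\beta$.

**Theorem 2.** *Assume $(A_1)$, $(A_2)$ and $(A_4)$. For every $0<\rho\le\rho_0$ and $\beta\in[0,1]$,*
$$
\Big|\mathrm{KL}(\pi_\rho\,\|\,\pi)-\frac{\sigma_\rho^2}2\Big|+\Big|\mathcal D(\beta)-\beta(1-\beta)\frac{\sigma_\rho^2}2\Big|\le Cn\rho^2\omega(\rho).
$$

The next result ensures that $\sigma_\rho^2$ dominates the remainder for small $\rho$.

**Proposition 1.** *Assume $(A_1)$, $(A_2)$, $(A_4)$ and $(A_5)$. Then $cn\le N\le Cn$.*

Under these four assumptions, the relative error on the Kullback–Leibler divergence is $O(\sqrt\rho)$ for $k=1$ and $O(1/\sqrt{\log(1/\rho)})$ for $k=2$. Both estimates are uniform in $n$ and $d$, even when the divergence is large.

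### 4.4 The critical tolerance

Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *Assume $(A_1)$, $(A_2)$, $(A_4)$ and $(A_5)$.*

*i) For $0<\rho\le\rho_0$,*
$$
1-e^{-cn\omega(\rho)^2}\le\|\pi_\rho-\pi\|_{\rm TV}\le C\sqrt n\,\omega(\rho).
$$

*ii) Consider a sequence of such models with $(k,M,\Lambda,\tau,\Gamma)$ fixed, $n\to\infty$ and $\rho\to0$. If $\sigma_\rho\to\sigma\in[0,\infty]$, then*
$$
\|\pi_\rho-\pi\|_{\rm TV}\longrightarrow2\Phi(\sigma/2)-1.
$$
*Along any such sequence of models, the bias tends to $0$ if and only if $\rho/\rho_n^\star\to0$, and to $1$ if and only if $\rho/\rho_n^\star\to\infty$.*

### 4.5 Credibility regions

Proposition 5 of Vono et al. (2021) bounds the true coverage of an arbitrary credibility region computed under $\pi_\rho$. At the critical scale, the best possible bounds are as follows.

**Corollary 2.** *In the setting of Corollary 1 ii), let $\sigma_\rho\to\sigma\in(0,\infty)$ and fix $\alpha\in(0,1)$. The infimum and supremum of $\pi(\mathcal C)$, over Borel sets with $\pi_\rho(\mathcal C)=1-\alpha$, converge respectively to*
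$$
\Phi\big(\Phi^{-1}(1-\alpha)-\sigma\big)\quad\text{and}\quad\Phi\big(\Phi^{-1}(1-\alpha)+\sigma\big).
$$

For example, at $\sigma=1$ the limiting coverages of nominal 95% regions range from about 74% to 99.6%.

### 4.6 Consequence for Gibbs sampling

Alternating exact draws of $z_{1:n}$ and $\theta$ from (2) defines a reversible chain on $\theta$. Its relaxation time is the inverse of its spectral gap.

**Corollary 3.** *Assume $(A_1)$, $(A_2)$, $(A_4)$ and $(A_5)$, with $n\ge2$. If $\rho\le\rho_0$ and $\|\pi_\rho-\pi\|_{\rm TV}\le1/2$, the relaxation time is at least $cn^{2/3}$ for $k=1$ and at least $c\sqrt{n\log n}$ for $k=2$.*

## 5 Illustrations

This section applies the results to the models of Sections 5.2 and 5.3 of Vono et al. (2021). In both,
$$
h(\theta)=\frac{|y-X\theta|^2}{2\varsigma^2}.
$$
Assumption $(A_1)$ holds with $M=\|X\|^2/\varsigma^2$ if $X$ and the $A_i$ have no common nonzero null vector. Assumption $(A_5)$ holds if $d$ and $|y|^2/\varsigma^2$ are $O(n)$. Keeping $M$ fixed means that the information per coordinate stays bounded as the problem grows.

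### 5.1 Sparse linear regression

Let the $A_i$ be the rows of the identity, of a difference operator of fixed order on a path, or of the incidence matrix of a simple graph of bounded degree. The last choice includes anisotropic total variation.

In each case, a row is orthogonal to all but boundedly many others. Two distinct rows are linearly independent, and their Gram matrix takes finitely many values. Hence $(A_2)$ holds. The critical tolerance is $n^{-1/3}$ for all designs and data satisfying the conditions above.

The product of Laplace densities gives an explicit case. Here $h=0$, $n=d$ and $N=\tau d/2$. With $\tau\rho=\ell d^{-1/3}$, the bias converges to $2\Phi(\sqrt{c_1\ell^3/8})-1$.

### 5.2 Image inpainting

On a periodic square grid of side at least three, let
$$
A_i\theta=(\theta_{i+e_1}-\theta_i,\ \theta_{i+e_2}-\theta_i),
$$
so that $n=d$. Each triple $\{i,i+e_1,i+e_2\}$ meets six other triples, and two distinct triples share at most one pixel. The four edges of $A_{ij}$ therefore form a forest, so its rows are linearly independent. There are finitely many possible Gram matrices, and $(A_2)$ holds with an absolute constant.

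For a mask $X$ observing at least one pixel, a fixed noise level and data of bounded mean square, the critical tolerance is $(d\log d)^{-1/4}$. This holds whatever the shape of the missing region. It also holds for any blur of bounded norm that does not annihilate constant images.

At a fixed tolerance $\rho\le\rho_0$, the overlap $1-\|\pi_\rho-\pi\|_{\rm TV}$ decays exponentially in the number of pixels. This concerns the joint law, and does not contradict the small errors on posterior means reported by Vono et al. (2021).

## 6 Conclusion

Under the assumptions of Section 4.1, the requirement $\rho=o(1/n)$ can be relaxed to $o(n^{-1/3})$ for the generalized lasso and to $o((n\log n)^{-1/4})$ for isotropic total variation. Among vanishing tolerances, neither can be relaxed further.

Some questions remain open. The constants in the remainders are not optimized, and the relative error for $k=2$ decreases slowly. Below the critical scale we determine the order of the Kullback–Leibler divergence, but not that of the total variation distance. For other penalties and for $k\ge3$, only the upper bound of Theorem 1 is proved. Non-Gaussian kernels and analysis operators violating $(A_2)$ are not treated.

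# Supplementary material

## 1 Proofs

### 1.1 Standard tools

Let $\mu=e^{-U}$ be a probability density, where $U$ is $C^2$ with bounded, positive definite Hessian. The inequality of Brascamp and Lieb (1976, Theorem 4.1) states that every $C^1$ function $R$ of finite variance satisfies
$$
\operatorname{Var}_\mu R\le\mathbb E_\mu\big[\nabla R^T(\nabla^2U)^{-1}\nabla R\big]. \tag{S1}
$$

Let $V$ be a bounded $C^1$ vector field with bounded Jacobian $DV$, and put $Y=\operatorname{div}V-V\cdot\nabla U$. Then
$$
\mathbb E_\mu Y=0,\qquad \mathbb E_\mu Y^2=\mathbb E_\mu\operatorname{tr}[(DV)^2]+\mathbb E_\mu[V^T\nabla^2U\,V]. \tag{S2}
$$
This is the vector-field form of the classical integrated Bochner identity; see Bakry et al. (2014) for background. For smooth $V$, apply $\mathbb E[Y\psi]=-\mathbb E[V\cdot\nabla\psi]$ with $\psi=Y$ and use
$$
\mathbb E[\nabla U\cdot(DV\,V)]=\mathbb E\operatorname{div}(DV\,V)=\mathbb E\big[V\cdot\nabla\operatorname{div}V+\operatorname{tr}[(DV)^2]\big].
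$$
Mollifying $V$ gives the $C^1$ case.

Now let $g$ be convex and $\tau$-Lipschitz, and let $g_s=-\log(e^{-g}*\gamma_s)$ for $0<s\le1$. This function is smooth and $\tau$-Lipschitz. It is convex because convolution preserves log-concavity (Prékopa, 1973). If $Z$ has density proportional to $e^{-g(z)}\gamma_s(z-x)$, differentiation gives
$$
\nabla g_s(x)=\mathbb E\nabla g(Z)=\frac{x-\mathbb EZ}s,\qquad
\nabla^2g_s(x)=\frac{\operatorname{Cov}(\nabla g(Z),Z)}s=\frac Is-\frac{\operatorname{Cov}Z}{s^2}. \tag{S3}
$$
In particular, $\operatorname{Cov}Z\preceq sI$. The Cauchy–Schwarz inequality, the Lipschitz property and the heat equation give, respectively,
$$
0\preceq\nabla^2g_s\preceq\frac\tau{\sqrt s}I,\qquad|g_s-g|\le C\sqrt s,\qquad\partial_sg_s=\tfrac12\big(\Delta g_s-|\nabla g_s|^2\big). \tag{S4}
$$

### 1.2 Two general lemmas

Assume $(A_1)$–$(A_3)$. Call a probability density $\mu=e^{-U}$ *admissible* if
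$$
U(\theta)=h(\theta)+\sum_iG_i(A_i\theta)+\text{constant},
$$
where each $G_i$ is convex and $\tau$-Lipschitz and $G_i-g_i$ is bounded. We write $\operatorname{sd}$ for the standard deviation.

**Lemma 1.** *Let $\mu$ be admissible and let $A$ be $A_i$ or $A_{ij}$. Put $B=A^T(AA^T)^{-1}$ and $u=B^T\nabla h(\theta)$. For every measurable $F\ge0$,*
$$
\mathbb E_\mu\big[F(A\theta)e^{|u|/2}\big]\le C\sup_x\int_{|z|\le1}F(x+z)\,dz.
$$
*Moreover, $A_i\theta$ has a density $p_i^\mu$ that is bounded by $C$ and $C$-Lipschitz.*

*Proof.* We have $AB=I$, $\|B\|^2\le\Lambda$ and $\sum_l\|A_lB\|\le2\Lambda^2$. Hence, for all $\theta$ and $z$,
$$
u\cdot z-C|z|\le U(\theta+Bz)-U(\theta)\le u\cdot z+C|z|+C|z|^2. \tag{S5}
$$
A fixed fraction of the unit ball satisfies $u\cdot z\le-|u|/2$. The right inequality therefore gives
$$
e^{|u|/2}\mu(\theta)\le C\int_{|z|\le1}\mu(\theta+Bz)\,dz. \tag{S6}
$$
Multiply by $F(A\theta)$, integrate, and translate $\theta$ by $Bz$. The result is at most $C\,\mathbb E_\mu\int_{|z|\le1}F(A\theta-z)\,dz$, which proves the first claim.

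For $A=A_i$, the density is
$$
p(x)=J\int_{\ker A}\mu(\theta_0+Bx)\,d\theta_0,\qquad J=\det(AA^T)^{-1/2}.
$$
Integrating (S6) over the same fibre yields
$$
J\int_{\ker A}(e^{|u|/2}\mu)(\theta_0+Bx)\,d\theta_0\le C\int_{|z|\le1}p(x+z)\,dz\le C.
$$
Thus $p\le C$. For $|z|\le1/4$, the left inequality in (S5) gives $\mu(\theta+Bz)-\mu(\theta)\le C|z|e^{|u|/2}\mu(\theta)$. Integration over the fibre gives $p(x+z)-p(x)\le C|z|$ for every $x$, so $p$ is $C$-Lipschitz. ∎

The next lemma is the main step. It shows that the factors contribute additively to the variance of the smoothing error, up to a controlled remainder.

**Lemma 2.** *Let $m$ be a unit point mass in $(0,1]$, or Lebesgue measure on $(0,\rho^2]$ with $\rho\le1$. Let $a$ be its total mass, and put*
$$
S(\theta)=\sum_i\int\partial_sg_{i,s}(A_i\theta)\,m(ds),\qquad H_i=\frac12\int\nabla^2g_{i,s}\,m(ds).
$$
*Let $\mu$ be the admissible density with $G_i=(1-t)g_i+tg_{i,r}$, where $t,r\in(0,1]$. Suppose that $H_i\preceq Ka\nabla^2g_{i,r}$ everywhere, for every $i$. Then*
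$$
|\operatorname{sd}_\mu(S)-v|\le Ca\sqrt{\frac{(1+K)n}t},\qquad\text{where } v^2=\sum_i\mathbb E_\mu\|H_i(A_i\theta)\|_F^2.
$$

*Proof.* **Regularization.** In the definition of $\mu$ only, replace $g_i$ by $g_{i,\varepsilon}$ and $h$ by $h+\varepsilon|\theta|^2/2$. As $\varepsilon\to0$, these densities converge to $\mu$ in total variation. The functions $S$ and $H_i$ are unchanged and bounded. It thus suffices to prove the estimate uniformly in $\varepsilon\le1$. We may therefore use (S1) and (S2), with $\nabla^2G_i\succeq t\nabla^2g_{i,r}$ and with $M+1$ in place of $M$.

**Local estimates.** Define
$$
W_i=\frac12\int\nabla g_{i,s}\,m(ds),\qquad Q_i=\frac12\int|\nabla g_{i,s}|^2m(ds),\qquad F_i=\operatorname{div}W_i=\operatorname{tr}H_i\ge0.
$$
By (S4), $W_i$ and $Q_i$ are bounded and $C^1$ with bounded derivatives. Since $|W_i|\le\tau a/2$, the divergence theorem bounds the integral of $F_i$ over any unit ball by $Ca$. Similarly, that of $\Delta G_i$ is at most $C$.

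From now on, $W_i,Q_i,F_i,H_i$ and $\Delta G_i$ are evaluated at $A_i\theta$. Put $B_i=A_i^T(A_iA_i^T)^{-1}$ and $b_i=B_i^T\nabla U$. Since $|b_i|\le|B_i^T\nabla h|+C$, Lemma 1 applied to $A_i$ and $A_{ij}$ gives
$$
\mathbb E[F_i(1+|b_i|^2)]\le Ca,\qquad\mathbb E\Delta G_i\le C,\qquad\mathbb E[F_iF_j]\le Ca^2\quad(i\ne j). \tag{S7}
$$

**Decomposition.** Let $V=\sum_iB_iW_i$. Then $DV=\sum_iB_iH_iA_i$ and $\operatorname{div}V=\sum_iF_i$. By (S4),
$$
S=Y+R,\qquad Y=\operatorname{div}V-V\cdot\nabla U,\qquad R=V\cdot\nabla U-\sum_iQ_i.
$$
Assumption $(A_2)$ gives $|A_jV|\le Ca$ and $|V|^2\le Ca^2\sum_{i,j}\|B_i^TB_j\|\le Cna^2$. Consequently,
$$
\mathbb E[V^T\nabla^2U\,V]\le(M+1)\mathbb E|V|^2+\sum_j\mathbb E\big[|A_jV|^2\Delta G_j\big]\le Cna^2. \tag{S8}
$$

**The main term.** We have
$$
\operatorname{tr}[(DV)^2]=\sum_{i,j}\operatorname{tr}(H_iA_iB_jH_jA_jB_i).
$$
The term $i=j$ equals $\|H_i\|_F^2$. A term $i\ne j$ has absolute value at most $C\|A_iA_j^T\|^2F_iF_j$. By $(A_2)$ and (S7), the off-diagonal terms contribute $O(na^2)$ in expectation. Now (S2) and (S8) give $|\operatorname{Var}Y-v^2|\le Cna^2$, and hence
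$$
|\operatorname{sd}(Y)-v|\le Ca\sqrt n.
$$

**The remainder.** For $w\in\mathbb R^d$,
$$
\nabla R\cdot w=V^T\nabla^2U\,w+\sum_i(H_ib_i-\nabla Q_i)\cdot A_iw.
$$
Here $\nabla Q_i=\int\nabla^2g_{i,s}\nabla g_{i,s}\,m(ds)$. By Cauchy–Schwarz, the $i$-th summand has absolute value at most
$$
(|b_i|+2\tau)\,F_i^{1/2}\,(w^TA_i^TH_iA_iw)^{1/2}.
$$
The hypothesis on $H_i$ implies $\sum_iA_i^TH_iA_i\preceq(Ka/t)\nabla^2U$. Apply Cauchy–Schwarz to the sum and maximize over $w^T\nabla^2U\,w=1$. This gives
$$
\nabla R^T(\nabla^2U)^{-1}\nabla R\le2V^T\nabla^2U\,V+\frac{2Ka}t\sum_iF_i(|b_i|+2\tau)^2.
$$
By (S1), (S7) and (S8), $\operatorname{Var}R\le C(1+K)na^2/t$. The lemma follows because $|\operatorname{sd}(S)-\operatorname{sd}(Y)|\le\operatorname{sd}(R)$. ∎

### 1.3 Proof of Theorem 1

Write $\mu_s=\pi_{\sqrt s}$ and $S_s=\sum_i\partial_sg_{i,s}(A_i\theta)$. Then
$$
\partial_s\mu_s=-(S_s-\mathbb E_{\mu_s}S_s)\mu_s. \tag{S9}
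$$
Apply Lemma 2 with $m$ the point mass at $s$, $t=1$, $r=s$ and $K=1/2$. By (S4), $\|H_i\|_F^2\le Cs^{-1/2}F_i$. Thus (S7) gives $v^2\le Cns^{-1/2}$, and $\operatorname{sd}_{\mu_s}(S_s)\le C\sqrt n\,s^{-1/4}$.

For a fixed model, (S4) also shows that $\mu_s/\pi\to1$ uniformly as $s\to0$. Integrating (S9),
$$
\|\pi_\rho-\pi\|_{\rm TV}\le\frac12\int_0^{\rho^2}\operatorname{sd}_{\mu_s}(S_s)\,ds\le C\sqrt n\,\rho^{3/2}.\qquad∎
$$

### 1.4 Proof of Theorem 2

We first describe the Hessian of the smoothed norm. Let $g=\tau|\cdot|$ and $H=\frac12\int_0^{\rho^2}\nabla^2g_s\,ds$.

**Lemma 3.** *Let $k\in\{1,2\}$ and $0<s\le\rho^2\le\rho_0^2$. Let $p$ be any of the densities $p_i^\mu$ of Lemma 1. Then:*

*i) $\nabla^2g_s\preceq C\rho s^{-1/2}\nabla^2g_{\rho^2}$ everywhere;*

*ii) $\nabla^2g_s(x)\succeq cs^{-1/2}I$ for $|x|\le2\sqrt s$;*

*iii) $\int\|\nabla^2g_s\|_F^2\,p\le C\omega(\sqrt s)^2/s^2$;*

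*iv) $\int\|H\|_F^2\,p=c_k\tau^2\omega(\rho)^2p(0)+O(\rho^4)$.*

*Proof for $k=1$.* Let $q=e^{-g_s}$ and $P_\pm=\mathbb P(\pm Z>0)$, with $Z$ as in (S3). We have $q''=\tau^2q-2\tau\gamma_s$ and $g_s'=\tau(P_+-P_-)$. Therefore
$$
g_s''=2\tau\gamma_s/q-4\tau^2P_+P_-.
$$
For $z<0\le x$, we have $\gamma_s(x-z)\le\gamma_s(x)e^{-z^2/(2s)}$. Hence $P_-\le C\sqrt s\,\gamma_s(x)/q(x)$ when $x\ge0$, and the same bound holds for $P_+$ when $x\le0$. Together with (S4), this gives, uniformly in $x$,
$$
g_s''(x)=2\tau e^{\tau|x|}\gamma_s(x)\big(1+O(\sqrt s)\big).
$$
For $\rho_0$ small enough, claims ii) and iii) follow. So does i), because $\gamma_s\le\rho s^{-1/2}\gamma_{\rho^2}$.

Put $\varphi=\int_0^1\gamma_s\,ds\le2\gamma_1$. Then
$$
H(x)=\tau\rho\,e^{\tau|x|}\varphi(x/\rho)(1+O(\rho)).
$$
Since $p$ is bounded and Lipschitz, $\int H^2p=\tau^2\rho^3p(0)\int\varphi^2+O(\rho^4)$. Finally,
$$
\int\varphi^2=\int_0^1\!\!\int_0^1\frac{ds\,ds'}{\sqrt{2\pi(s+s')}}=c_1.
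$$

*Proof for $k=2$.* For a smooth convex Lipschitz $g$ with bounded Hessian, differentiation gives $\nabla^2g_s=\mathbb E\nabla^2g(Z)-\operatorname{Cov}(\nabla g(Z))$. Also, (S1) gives $\operatorname{Cov}Z\preceq\mathbb E[(\nabla^2g(Z)+I/s)^{-1}]$. Apply these facts and (S3) to $\tau\sqrt{|z|^2+\varepsilon}$, and let $\varepsilon\to0$. Dominated convergence applies because $1/|z|$ is locally integrable. With $P_z=I-zz^T/|z|^2$, we obtain
$$
\mathbb E\frac{\tau P_Z}{|Z|+\tau s}\preceq\nabla^2g_s(x)\preceq\mathbb E\frac{\tau P_Z}{|Z|}. \tag{S10}
$$

By rotational symmetry, take $x=(r,0)$ with $r\ge0$. The Hessian is then diagonal, with entries $\lambda_1,\lambda_2$. We claim that
$$
\lambda_1\asymp\frac s{(r+\sqrt s)^3},\qquad\lambda_2\asymp\frac1{r+\sqrt s},\qquad\lambda_2=\frac\tau r+O\Big(\frac{\sqrt s}{r^2}\Big)\quad(r>0). \tag{S11}
$$

Write $Z=x+\sqrt s\,\xi$. The density of $\xi$ lies between $ce^{-\tau|\xi|}\gamma_1(\xi)$ and $Ce^{\tau|\xi|}\gamma_1(\xi)$. The event $\xi\in[1,2]^2$ thus has probability at least $c$. On this event, $Z_2\asymp\sqrt s$, while $Z_1$, $|Z|$ and $|Z|+\tau s$ are all of order $r+\sqrt s$. The left side of (S10) gives both lower bounds in (S11).

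For $r\le\sqrt s$, both upper bounds follow from (S4). For any $r>0$, radial symmetry and (S3) give $\lambda_2=\tau\,\mathbb E[Z_1/|Z|]/r$. Moreover,
$$
0\le1-Z_1/|Z|\le2\sqrt s\,|\xi|/r.
$$
This proves the remaining claims on $\lambda_2$.

For $r\ge\sqrt s$, use $\lambda_1\le\tau\mathbb E[Z_2^2/|Z|^3]$. The event $\sqrt s|\xi|\le r/2$ contributes at most $Cs/r^3$. On its complement, bound the integrand by $1/|Z|$. Gaussian decay and local integrability bound this contribution by $Cs^{-1/2}e^{-cr^2/s}\le Cs/r^3$. This proves (S11).

Claims ii) and iii) follow directly from (S11). Claim i) follows because all these Hessians have the same eigenvectors, and $\sqrt s/(r+\sqrt s)$ is nondecreasing in $s$.

For iv), integration of (S11) in $s$ gives
$$
\|H(x)\|_F^2=\frac{\tau^2\rho^4}{4|x|^2}+O\Big(\frac{\rho^5}{|x|^3}\Big),\qquad|x|\ge\rho.
$$
Also, $\|H\|\le\tau\rho$ everywhere by (S4). The regions $|x|<\rho$ and $|x|>1$ therefore contribute $O(\rho^4)$. On the remaining annulus, use $p(x)=p(0)+O(|x|)$. Integration in polar coordinates gives $c_2\tau^2\rho^4\log(1/\rho)\,p(0)+O(\rho^4)$. ∎

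We now prove the theorem in three steps.

**Step 1: variance along an exponential path.** Put
$$
S=\sum_i(g_{\rho^2}-g)(A_i\theta),\qquad\nu_t\propto\pi e^{-tS},\quad0\le t\le1.
$$
Then $\nu_0=\pi$ and $\nu_1=\pi_\rho$. Each $\nu_t$ is admissible, with $G_i=(1-t)g+tg_{\rho^2}$. For admissible $\mu$, write $N(\mu)=\sum_ip_i^\mu(0)\le Cn$.

Lemma 3 i) gives $H\preceq C\rho^2\nabla^2g_{\rho^2}$. Lemma 2, with $m$ Lebesgue measure on $(0,\rho^2]$, and Lemma 3 iv) therefore give, for $0<t\le1$,
$$
|\operatorname{sd}_{\nu_t}(S)-v_t|\le C\rho^2\sqrt{n/t},\qquad v_t^2=c_k\tau^2\omega(\rho)^2N(\nu_t)+O(n\rho^4). \tag{S12}
$$
Since $\rho^2\le\omega(\rho)$, this yields the first bound below. The second follows from Lemma 2 with a point mass and Lemma 3 iii):
$$
\operatorname{sd}_{\nu_t}(S)\le C\omega(\rho)\sqrt{n/t},\qquad\operatorname{sd}_{\mu_s}(S_s)\le C\sqrt n\,\omega(\sqrt s)/s. \tag{S13}
$$

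**Step 2: stability of the densities at the kinks.** Put $\delta(\ell)=\omega(\ell)\ell^{-(k+1)/2}$. This equals $\sqrt\ell$ for $k=1$ and $\sqrt{\ell\log(1/\ell)}$ for $k=2$. We show that
$$
|N(\nu_t)-N|\le Cn\,\delta(\rho)/t. \tag{S14}
$$

Fix a smooth probability density $\chi$ supported in the unit ball of $\mathbb R^k$. For $\ell\le\rho$, let $\chi_\ell=\ell^{-k}\chi(\cdot/\ell)$ and $T_\ell=\sum_i\chi_\ell(A_i\theta)$. Lemma 1 gives, for every admissible $\mu$,
$$
|\mathbb E_\mu T_\ell-N(\mu)|\le Cn\ell\le Cn\,\delta(\ell). \tag{S15}
$$

Suppose that $G_i=(1-t)g+tg_s$ with $s\in[\ell^2/4,\ell^2]$, and regularize $\mu$ as in Lemma 2. Lemma 3 ii) gives
$$
\nabla^2U\succeq\frac{ct}\ell\sum_i\mathbf 1_{\{|A_i\theta|\le\ell\}}A_i^TA_i.
$$
By Cauchy–Schwarz, (S1) and Lemma 1,
$$
\operatorname{Var}_\mu T_\ell\le\frac{C\ell}t\sum_i\mathbb E_\mu|\nabla\chi_\ell(A_i\theta)|^2\le\frac{Cn}{t\,\ell^{k+1}}. \tag{S16}
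$$
The final bound passes to the unregularized limit because $T_\ell$ is bounded.

By (S9), $\partial_s\mathbb E_{\mu_s}T_\ell=-\operatorname{Cov}_{\mu_s}(T_\ell,S_s)$. Integrate over $[\ell^2/4,\ell^2]$ and use (S13), (S15) and (S16). This gives
$$
|N(\mu_{\ell^2})-N(\mu_{\ell^2/4})|\le Cn\,\delta(\ell).
$$
Sum over $\ell=2^{-j}\rho$, $j\ge0$. We have $\sum_j\delta(2^{-j}\rho)\le C\delta(\rho)$. Also, $N(\mu_s)\to N$ as $s\to0$, since $\mu_s/\pi\to1$ uniformly. Hence $|N(\nu_1)-N|\le Cn\,\delta(\rho)$.

Along the exponential path, (S13) and (S16) give
$$
|\partial_t\mathbb E_{\nu_t}T_\rho|=|\operatorname{Cov}_{\nu_t}(T_\rho,S)|\le Cn\,\delta(\rho)/t.
$$
Integrating from $t$ to $1$ and using (S15), we get $|N(\nu_t)-N|\le Cn\,\delta(\rho)(1+\log(1/t))$. This implies (S14).

**Step 3: integration.** In both cases, $\omega(\rho)\delta(\rho)\le C\rho^2$. Combining (S12)–(S14) gives
$$
|\operatorname{Var}_{\nu_t}S-\sigma_\rho^2|\le Cn\rho^2\omega(\rho)/t. \tag{S17}
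$$
Let $\Psi(t)=\log\mathbb E_\pi e^{-tS}$. Since $S$ is bounded, $\Psi$ is smooth, with $\Psi(0)=0$ and $\Psi''(t)=\operatorname{Var}_{\nu_t}S$. Integration by parts gives
$$
\mathrm{KL}(\pi_\rho\,\|\,\pi)=\Psi'(1)-\Psi(1)=\int_0^1t\,\Psi''(t)\,dt,
$$
$$
\mathcal D(\beta)=\beta\Psi(1)-\Psi(\beta)=\int_0^1\min\{t(1-\beta),\beta(1-t)\}\,\Psi''(t)\,dt.
$$
The two weights have integrals $1/2$ and $\beta(1-\beta)/2$. Both are at most $t$, which cancels the factor $1/t$ in (S17). The theorem follows. ∎

### 1.5 Proof of Proposition 1

The upper bound follows from Lemma 1. For the lower bound, let $f=h+\tau\sum_i|A_i\theta|$. Convexity gives $f(\theta)-f(0)\le\theta\cdot\nabla f(\theta)$ almost everywhere. Integration by parts gives $\mathbb E_\pi[\theta\cdot\nabla f]=d$. By $(A_5)$,
$$
\tau\sum_i\mathbb E_\pi|A_i\theta|\le d+h(0)-\inf h\le\Gamma n.
$$
At least $n/2$ indices therefore satisfy $\mathbb E_\pi|A_i\theta|\le2\Gamma/\tau$. Fix one of them. By Markov's inequality and Lemma 1 with $F=1$, the event
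$$
\{|A_i\theta|\le4\Gamma/\tau,\ |B_i^T\nabla h(\theta)|\le C\}
$$
has probability at least $1/4$ for $C$ large enough.

On this event, (S5) with $z=-A_i\theta$ gives $\pi(\theta)\le C\pi(\theta-B_iA_i\theta)$. Integrating in the coordinates $\theta=\theta_0+B_ix$, with $\theta_0\in\ker A_i$, yields
$$
\tfrac14\le C\operatorname{vol}\{|x|\le4\Gamma/\tau\}\,p_i(0).
$$
Thus $p_i(0)\ge c$ for at least $n/2$ indices. ∎

### 1.6 Proof of Corollary 1

Proposition 1 gives $\sigma_\rho^2\asymp n\omega(\rho)^2$. Since $\rho^2/\omega(\rho)\to0$, the remainder in Theorem 2 is $o(\sigma_\rho^2)$ as $\rho\to0$, uniformly over the models. After decreasing $\rho_0$, we have $\mathcal D(1/2)\ge cn\omega(\rho)^2$. The lower bound in i) now follows from
$$
1-\|\pi_\rho-\pi\|_{\rm TV}=\int\min(\pi,\pi_\rho)\le e^{-\mathcal D(1/2)}.
$$
The upper bound follows from Theorem 2 and Pinsker's inequality. These two bounds also prove the limit in ii) when $\sigma$ is $0$ or $\infty$.

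Let $0<\sigma<\infty$, $L=\log(\pi_\rho/\pi)$ and $\nu=e^{\mathcal D(1/2)}\sqrt{\pi\pi_\rho}$. For $|b|\le1/2$, Theorem 2 gives
$$
\mathbb E_\nu e^{bL}=e^{\mathcal D(1/2)-\mathcal D(1/2+b)}\longrightarrow e^{b^2\sigma^2/2}.
$$
Convergence of moment generating functions on a neighbourhood of zero implies weak convergence (Curtiss, 1942). Thus $L$ converges under $\nu$ to $\sigma\zeta$, where $\zeta\sim\mathcal N(0,1)$. It follows that
$$
\int\min(\pi,\pi_\rho)=e^{-\mathcal D(1/2)}\mathbb E_\nu e^{-|L|/2}\longrightarrow e^{-\sigma^2/8}\,\mathbb Ee^{-\sigma|\zeta|/2}=2\Phi(-\sigma/2).
$$

For fixed $x>0$, the quantity $n\omega(x\rho_n^\star)^2$ tends to $x^3$ if $k=1$ and to $x^4/4$ if $k=2$. Since $\omega$ increases on $(0,1/e]$, $\sigma_\rho$ tends to $0$, or to $\infty$, exactly when $\rho/\rho_n^\star$ does. The last assertion follows by passing to subsequences on which $\sigma_\rho$ converges in $[0,\infty]$. ∎

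### 1.7 Proof of Corollary 2

The densities of $\pi$ and $\pi_\rho$ with respect to $\nu$ are $e^{-\mathcal D(1/2)-L/2}$ and $e^{-\mathcal D(1/2)+L/2}$. Testing against compactly supported continuous functions of $L$ shows that its laws under $\pi$ and $\pi_\rho$ converge vaguely to $\mathcal N(-\sigma^2/2,\sigma^2)$ and $\mathcal N(\sigma^2/2,\sigma^2)$. Both limits are probability measures, so the convergence is weak.

Since $\pi_\rho$ has no atoms, the Neyman–Pearson lemma gives a minimizing set between $\{L>l\}$ and $\{L\ge l\}$, where $l$ is an $\alpha$-quantile of $L$ under $\pi_\rho$. The limiting distribution functions are continuous and strictly increasing. Hence $l\to\sigma^2/2-\sigma\Phi^{-1}(1-\alpha)$, and the $\pi$-probability of this set tends to $\Phi(\Phi^{-1}(1-\alpha)-\sigma)$. Sublevel sets of $L$ give the supremum in the same way. ∎

### 1.8 Proof of Corollary 3

Let $\theta\to z_{1:n}\to\theta'$ be one sweep at stationarity. Both $(\theta,z_{1:n})$ and $(\theta',z_{1:n})$ have law (2). By (S3), $\mathbb E|z_1-A_1\theta|^2\le k\rho^2+\tau^2\rho^4$. Therefore
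$$
\mathbb E|A_1\theta-A_1\theta'|^2\le C\rho^2.
$$
The density of $A_1\theta$ is bounded by Lemma 1, so $\operatorname{tr}\operatorname{Cov}(A_1\theta)\ge c$.

The spectral gap is the infimum of $\mathbb E[(\psi(\theta)-\psi(\theta'))^2]/(2\operatorname{Var}\psi)$ over nonconstant $\psi\in L^2(\pi_\rho)$. Taking for $\psi$ the coordinate of $A_1\theta$ with the largest variance bounds the gap by $C\rho^2$.

If the bias is at most $1/2$, Corollary 1 i) gives $n\omega(\rho)^2\le C$. For $k=1$, this means $\rho^2\le Cn^{-2/3}$. For $k=2$, it first gives $\rho\le Cn^{-1/4}$. Since also $\rho\le1/e$, we get $\log(1/\rho)\ge c\log n$, and hence $\rho^2\le C(n\log n)^{-1/2}$. ∎
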